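\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Fast Decaying Property in Multi-Agent MDP with Tree Dependence Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Qu and Li on multi-agent Markov Decision Processes (MDP) in which $n$ binary agents interact along a directed tree. Under a condition on the transition probabilities, cutting the tree $k$ hops above an agent changes its stationary distribution by an amount exponentially small in $k$, and so a near-optimal local policy can be found in time linear in $n$. The original proof constructs an eigenvector of an exponentially large transition matrix. We observe that the condition makes each agent's transition probability affine in its own state and its parent's state, so the decay follows by taking one expectation. The argument keeps the hypotheses and the rate, and lowers the constant from $2$ to the optimal value $1$. We also prove the resulting guarantee for policy search in full.
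\end{abstract}

\section{Introduction}

Multi-agent Markov Decision Processes (MDP) model networks in which each agent has its own state, action and reward. With $n$ binary agents there are $2^n$ global states. Even if each agent acts on its own state alone, there are $4^n$ policies to compare.

Qu and Li \cite{quli} showed that this difficulty can be overcome when the agents form a directed tree. Their result has two parts. First, under a condition on the transition probabilities, the stationary distribution of an agent is determined by its $k$ nearest ancestors up to an error $2\rho^k$ \cite[Lemma~5]{quli}. They call this the fast decaying property. Second, given this property, their Locality-based Local Policy Search (LLPS) algorithm returns a policy whose loss per agent is $O(\rho^k)$ \cite[Proposition~4]{quli}.

Most of the work lies in the first part. Its proof writes the transition matrix of a path of $i$ agents as a $2^i\times2^i$ block matrix and triangularizes it by a similarity transform. It then builds the joint stationary distribution from a resolvent, extracts one marginal with a Neumann series, and unrolls the outcome into a closed formula. The conclusion, however, concerns a single binary variable. This raises a question: \emph{can the theorem be proved without computing the joint distribution?}

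\vspace{3pt}
\noindent\textbf{Our Contributions.} We show that it can. The equality constraints in \cite{quli} say precisely that the expected next state of an agent is affine in its current state and its parent's current state. Averaging this identity in stationarity shows that the truncation error shrinks by a factor $\rho$ along each edge. This is the whole proof of fast decay (Section~\ref{subsec:proof}), and it uses no matrices. For the second part, we verify LLPS on an arbitrary tree by one telescoping sum. No result of \cite{quli} is used.

Our bound is $\rho^k$ in place of $2\rho^k$, and the saved factor is useful. If rewards take both signs, the general bound printed in \cite[Proposition~4]{quli} needs a larger constant (Section~\ref{sec:cases}). Our sharper decay estimate still gives the final guarantee of \cite{quli} with its stated constant, for rewards of either sign.

\subsection{Related Work}

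\noindent\textbf{Tree-Structured MDP.} The model, the truncation and the algorithm are those of \cite{quli}. The scalar recursion \eqref{eq:mean} below also appears there, at the end of the matrix computation in the appendix. Our contribution is the direct route to it. We know of no other proof of \cite[Lemma~5]{quli} in the literature.

\vspace{4pt}
\noindent\textbf{Influence Models.} It is classical that affine transition probabilities give closed linear equations for the means. This idea underlies the influence model \cite{influence} and moment-linear stochastic systems \cite{mlss}. Bernoulli autoregressive processes \cite{bar} have transitions of the same form, with influences of both signs. We borrow the idea from this literature, after noticing that the instances of \cite{quli} have this form under every local policy.

\vspace{4pt}
\noindent\textbf{Decay on General Graphs.} Later work proves decay of value functions on general graphs, using discounting \cite{discounted}, a Dobrushin-type row-sum condition \cite{average}, or a spectral-radius condition \cite{unified}. The last two measure influence in total variation, which discards its sign. The rate in \cite{quli} depends on that sign, and Section~\ref{sec:cases} gives an instance with $\rho=1/3$ for which the row-sum condition fails.

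\section{Problem Formulation}

We recall the setting of \cite{quli}. Agent $i\in\{1,\ldots,n\}$ has a state $s_i\in\{0,1\}$ and an action $a_i\in\{0,1\}$.

\textbf{Dependence Graph.} The agents are the nodes of a tree with root $1$ and maximum degree $d$. We write $c_i$ for the children of $i$ and $\delta_i^k$ for its $k$-hop parent. Put $\tilde\Delta_i^k=(\delta_i^1,\ldots,\delta_i^k)$ and $\Delta_i^k=(i,\tilde\Delta_i^k)$, omitting ancestors that do not exist.

\textbf{Transition Probabilities.} Given the current states and actions, the agents move independently. Let $x$ be the state of $i$ and $y$ the state of its parent. The probability that $i$ moves to state $0$ is given by the following table.
\[
\begin{array}{c|cccc}
(x,y)&(0,0)&(1,0)&(0,1)&(1,1)\\ \hline
a_i=0&e_i&f_i&g_i&h_i\\
a_i=1&e_i'&f_i'&g_i'&h_i'\\ \hline
a_i=\zeta_i(x)&\alpha_i&\beta_i&\gamma_i&\omega_i
\end{array}
\]
At the root, the entries do not depend on $y$.

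\textbf{Local Policy.} A local policy is a tuple $\zeta=(\zeta_1,\ldots,\zeta_n)$ of maps $\zeta_i:\{0,1\}\to\{0,1\}$, under which $a_i=\zeta_i(s_i)$. The last row of the table names the induced probabilities. Thus $(\alpha_i,\gamma_i)$ is $(e_i,g_i)$ or $(e_i',g_i')$ according to $\zeta_i(0)$, and $(\beta_i,\omega_i)$ is $(f_i,h_i)$ or $(f_i',h_i')$ according to $\zeta_i(1)$. For a tuple of nodes $A$, we write $\zeta_A=(\zeta_j)_{j\in A}$.

\textbf{Stationary Distribution.} The standing assumption of \cite{quli} is that each agent's two-state chain is ergodic when its parent's state is frozen. Such a chain is neither the identity nor the deterministic swap, so for all $i$ and $\zeta_i$,
\begin{equation}\label{eq:standing}
|\alpha_i-\beta_i|<1,\qquad|\gamma_i-\omega_i|<1.
\end{equation}
We assume only \eqref{eq:standing}. The next fact corresponds to \cite[Proposition~1]{quli}. It serves only to make the objects below well defined, and is proved in the Appendix.

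\begin{proposition}\label{prop:ergodic}
Under each local policy, the global state $s(t)$ has a unique stationary distribution, and converges to it in law from every initial state.
\end{proposition}

\textbf{Average Reward.} Let $\pi_i=(1-b_i,b_i)$ be the stationary marginal of $s_i$ under $\zeta$. Agent $i$ earns $r_i(s_i)$ at each step, and the goal is to maximize the long-run average reward
\[
R(\zeta)=\sum_{i=1}^n r_i^T\pi_i .
\]
We measure the size of the rewards by $w=\max_i|r_i(1)-r_i(0)|$. Note that $w\le\bar r$ if the rewards lie in $[0,\bar r]$, and $w\le2\bar r$ if they lie in $[-\bar r,\bar r]$.

\section{Locality-based Local Policy Search}

This section shows that fast decay implies near-optimality of LLPS. Fast decay itself is proved in Section~\ref{sec:decay}.

\subsection{Truncated Model and Approximated Reward}

Fix $k\ge1$. The truncated model at $i$ keeps only the nodes in $\Delta_i^k$. The state of $\delta_i^k$ is redrawn uniformly and independently at each step, and the other nodes keep their transition rules. If $i$ has no $k$-hop parent, no rule is changed. The truncated model is again a tree model satisfying \eqref{eq:standing}, so it has a well-defined stationary marginal $\hat\pi_i^k$ at node $i$. The approximated rewards are
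\[
\hat R_i^k(\zeta_{\Delta_i^k})=r_i^T\hat\pi_i^k,\qquad
\hat R^k(\zeta)=\sum_{i=1}^n\hat R_i^k(\zeta_{\Delta_i^k}).
\]

\subsection{Approximation Error}

\begin{definition}[\cite{quli}]
An instance is $(C,\rho)$-fast decaying if $\|\pi_i-\hat\pi_i^k\|_1\le C\rho^k$ for all $i$, all $k\ge1$ and all local policies.
\end{definition}

\begin{lemma}\label{lem:error}
In a $(C,\rho)$-fast decaying instance, every $\zeta$ satisfies $|R(\zeta)-\hat R^k(\zeta)|\le\frac n2Cw\rho^k$.
\end{lemma}
\begin{proof}
Write $\pi_i-\hat\pi_i^k=(-u,u)$, where $|u|\le\frac12C\rho^k$. Then $|r_i^T(\pi_i-\hat\pi_i^k)|\le w|u|$. Sum over $i$.
\end{proof}

\subsection{Maximizing the Approximated Reward}

LLPS is dynamic programming on the tree, as in the max-product algorithm \cite{wj}. It builds the tables
\begin{equation}\label{eq:bellman}
V_i(\zeta_{\tilde\Delta_i^k})=\max_{\zeta_i}\Big[\hat R_i^k(\zeta_{\Delta_i^k})+\sum_{j\in c_i}V_j(\zeta_{\tilde\Delta_j^k})\Big].
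\end{equation}
These are well defined because $\tilde\Delta_j^k\subseteq\Delta_i^k$ for $j\in c_i$. At the root, $V_1$ is a single number.

\begin{algorithm}
\caption{LLPS \cite{quli}}
\begin{algorithmic}[1]
\State Visiting children before parents, compute each $V_i$ by \eqref{eq:bellman}.
\State Visiting parents before children, let $\zeta_i^*$ attain the maximum in \eqref{eq:bellman} for the argument $\zeta^*_{\tilde\Delta_i^k}$.
\State Output $\zeta^*$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:llps}
LLPS maximizes $\hat R^k$ in time $O(n4^k(2^{3k}+d))$. In a $(C,\rho)$-fast decaying instance, its output satisfies
\[
\frac1n\Big[\max_\zeta R(\zeta)-R(\zeta^*)\Big]\le Cw\rho^k .
\]
\end{proposition}
\begin{proof}
We use the standard verification argument of dynamic programming. By \eqref{eq:bellman}, for every $\zeta$ and $i$,
\[
\hat R_i^k(\zeta_{\Delta_i^k})\le V_i(\zeta_{\tilde\Delta_i^k})-\sum_{j\in c_i}V_j(\zeta_{\tilde\Delta_j^k}),
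\]
with equality when $\zeta=\zeta^*$. On summing over $i$, all terms on the right cancel except $V_1$. Hence $\hat R^k(\zeta)\le V_1=\hat R^k(\zeta^*)$. Applying Lemma~\ref{lem:error} at $\zeta$ and at $\zeta^*$ gives $R(\zeta)-R(\zeta^*)\le nCw\rho^k$.

At each node, the bracket in \eqref{eq:bellman} is evaluated $O(4^k)$ times. An evaluation solves a linear system for a stationary distribution on at most $2^{k+1}$ states and adds at most $d$ table entries. This takes $O(2^{3k}+d)$ operations.
\end{proof}

For rewards in $[0,\bar r]$, this gives the bound $C\bar r\rho^k$ of \cite[Proposition~4]{quli}.

\section{Fast Decaying Property}\label{sec:decay}

We now state the main result. Written out for the four choices of $\zeta_i$, conditions \eqref{eq:equal} and \eqref{eq:rho} are exactly the four equalities and the four bounds assumed in \cite[Lemma~5]{quli}.

\begin{theorem}\label{thm:main}
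Let $\rho\in(0,1)$. Suppose that for every $i$ and $\zeta_i$,
\begin{gather}
\alpha_i-\beta_i=\gamma_i-\omega_i=:\mu_i\in(-1,1),\label{eq:equal}\\
\Big|\frac{\alpha_i-\gamma_i}{1-\mu_i}\Big|\le\rho.\label{eq:rho}
\end{gather}
Then the instance is $(1,\rho)$-fast decaying. Consequently, if $\|r_i\|_\infty\le\bar r$ for all $i$, LLPS finds in time $O(n4^k(2^{3k}+d))$ a local policy $\zeta^*$ with
\[
\frac1n\Big[\max_\zeta R(\zeta)-R(\zeta^*)\Big]\le w\rho^k\le2\bar r\rho^k .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

Fix $\zeta$, $i$ and $k$. If $i$ has no $k$-hop parent, the path from the root to $i$ evolves by the same rules in both models, and $\hat\pi_i^k=\pi_i$.

Otherwise, let $j$ be one of the $k$ nodes $i,\delta_i^1,\ldots,\delta_i^{k-1}$, and let $p$ be its parent. In both the original and the truncated model,
\begin{multline}\label{eq:affine}
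\mathbb E[s_j(t+1)\mid s(t)]\\
=1-\alpha_j+\mu_js_j(t)+(\alpha_j-\gamma_j)s_p(t).
\end{multline}
Indeed, at $(s_j,s_p)=(0,0),(1,0),(0,1),(1,1)$, condition \eqref{eq:equal} makes the right side equal to $1-\alpha_j$, $1-\beta_j$, $1-\gamma_j$, $1-\omega_j$. Taking expectations in stationarity gives
\begin{equation}\label{eq:mean}
(1-\mu_j)\,b_j=1-\alpha_j+(\alpha_j-\gamma_j)\,b_p .
\end{equation}
The stationary means $\hat b_j,\hat b_p$ of the truncated model at $i$ satisfy the same equation. Subtracting,
\begin{equation}\label{eq:contract}
b_j-\hat b_j=\frac{\alpha_j-\gamma_j}{1-\mu_j}\,(b_p-\hat b_p).
\end{equation}
Apply this along the $k$ edges from $i$ up to $\delta_i^k$, where the truncated mean is $\frac12$. By \eqref{eq:rho},
\[
\|\pi_i-\hat\pi_i^k\|_1=2|b_i-\hat b_i|\le2\rho^k\,\big|b_{\delta_i^k}-\tfrac12\big|\le\rho^k .
\]
The claim about LLPS is Proposition~\ref{prop:llps} with $C=1$.\hfill$\square$

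\section{Case Studies}\label{sec:cases}

Three examples put the constants in context. None is needed for the proof. As before, $x$ is an agent's state and $y$ is its parent's state.

\vspace{4pt}
\noindent\textbf{The Constant $1$ Is Optimal.} Take a line of $k+1$ nodes. Let the root move to state $1$ with probability $q\in(0,1)$, and every other node with probability $\frac{1-\rho}2+\rho y$, regardless of their own states and actions. The hypotheses of Theorem~\ref{thm:main} hold. By \eqref{eq:contract}, the error at the leaf is $|2q-1|\rho^k$, which tends to $\rho^k$ as $q\to1$.

\vspace{4pt}
\noindent\textbf{The Sign of $\mu_i$ Matters.} Keep the same root, and let every other node move to state $1$ with probability $(1-x+y)/2$. Then $\mu_i=-\frac12$ and $\alpha_i-\gamma_i=\frac12$ for $i\neq1$, so Theorem~\ref{thm:main} applies with $\rho=\frac13$. Changing either $x$ or $y$ moves the law of the next state by $\frac12$ in total variation. These influences sum to $1$, whereas \cite[Theorem~1]{average} requires a sum below $1$.

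\vspace{4pt}
\noindent\textbf{Rewards of Both Signs.} In Proposition~\ref{prop:llps}, $w$ cannot be replaced by $\bar r=\max_i\|r_i\|_\infty$. Take a root with two leaves. The root earns nothing and always moves to state $1$ with probability $\frac34$. Each leaf earns $2x-1$. It moves to state $1$ with probability $\frac14+\frac y2$ under action $0$, and $\frac34+\varepsilon-\frac y2$ under action $1$.

Let $q_a$ be this probability under action $a$, averaged over $y$. Then $(q_0,q_1)=(\frac58,\frac38+\varepsilon)$ in the original model, and $(q_0,q_1)=(\frac12,\frac12+\varepsilon)$ in the truncated model with $k=1$. In either model $x$ and $y$ are independent in stationarity, so the mean $b$ of leaf $i$ solves
\[
b=(1-b)\,q_{\zeta_i(0)}+b\,q_{\zeta_i(1)} .
\]
For the two constant policies, the original and truncated means differ by $\frac18$. For the other two, both means tend to $\frac12$ as $\varepsilon\to0$. There is no error at the root or for $k\ge2$. Thus the instance is $(1,\frac14)$-fast decaying for small $\varepsilon>0$.

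With $k=1$, LLPS chooses the constant action $1$ at both leaves. Compared with the constant action $0$, it loses $(1-4\varepsilon)/3$ per agent. For small $\varepsilon$, this exceeds $C\bar r\rho=\frac14$. The general bound in \cite[Proposition~4]{quli} should therefore be read for nonnegative rewards. Theorem~\ref{thm:main} needs no such restriction.

\section{Conclusion}

We have proved the theorem of Qu and Li from the affine identity \eqref{eq:affine} and a telescoping sum, with the optimal constant in the decay bound. The proof also shows what the equality constraint \eqref{eq:equal} does. Without it, \eqref{eq:affine} acquires a multiple of $s_j(t)s_p(t)$, and the equations for the means involve correlations. The conjecture in \cite{quli} that fast decay holds for much more general parameters is not addressed here.

\begin{thebibliography}{9}

\bibitem{quli}
G.~Qu and N.~Li, ``Exploiting fast decaying and locality in multi-agent MDP with tree dependence structure,'' arXiv:1909.06900, 2019.

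\bibitem{influence}
C.~Asavathiratham, S.~Roy, B.~C. Lesieutre, and G.~C. Verghese, ``The influence model,'' \emph{IEEE Control Systems Magazine}, vol.~21, no.~6, 2001.

\bibitem{mlss}
S.~Roy, G.~C. Verghese, and B.~C. Lesieutre, ``Moment-linear stochastic systems,'' in \emph{Proc. ICINCO}, 2004.

\bibitem{bar}
D.~Katselis, C.~L. Beck, and R.~Srikant, ``Mixing times and structural inference for Bernoulli autoregressive processes,'' arXiv:1612.06061, 2016.

\bibitem{discounted}
G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning for multi-agent networked systems,'' arXiv:1912.02906, 2019.

\bibitem{average}
G.~Qu, Y.~Lin, A.~Wierman, and N.~Li, ``Scalable multi-agent reinforcement learning for networked systems with average reward,'' arXiv:2006.06626, 2020.

\bibitem{unified}
S.~Chakraborty, A.~K. Rege, C.~Monteleoni, and L.~Chen, ``A unified framework for locality in scalable MARL,'' arXiv:2602.16966, 2026.

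\bibitem{wj}
M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Foundations and Trends in Machine Learning}, vol.~1, 2008.

\bibitem{lp}
D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop:ergodic}}

We use the classical coupling method; see, e.g., \cite{lp}. Run two copies of the chain with the same independent uniform variables $U_j(t)\in[0,1]$. In each copy, node $j$ moves to $0$ when $U_j(t)$ is below the relevant table entry. Once the copies agree at a node and all its ancestors, they agree there forever.

Starting from the first time they agree at all proper ancestors of $j$ (time $0$ for the root), a disagreement at $j$ survives each step with conditional probability at most $\max\{|\alpha_j-\beta_j|,|\gamma_j-\omega_j|\}<1$. By induction on depth, the copies almost surely coincide after finitely many steps.

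Now start one copy from a stationary distribution, which exists because the chain is finite, and start the other arbitrarily. The law of the second copy converges to that distribution, which is therefore unique.\hfill$\square$

\end{document}
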